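# Multiterminal cuts with few junctions in arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hartvigsen proved that a minimum multiterminal cut of a planar graph can be rebuilt from its "topology" by computing a minimum spanning forest and then a Gomory–Hu cut collection. We show that this theorem does not need planarity. In any graph, and for any number $k$ of terminals, a minimum multiterminal cut can be found in polynomial time if one is told, for some optimal partition, the net number of times that each cycle of a cycle basis crosses from each part to each other part.

We then suppose only that we are given a family of cycles spanning a subspace of codimension $b$ of the cycle space. In time $f(b+j)\,n^{j+O(1)}$, for any $k$, we find a multiterminal cut that is no heavier than any feasible partition in which at most $j$ of these cycles meet three or more parts. This task is W[2]-hard with parameter $j$, even when $k=3$ and $b=0$. As an application, the problem is polynomial on a weighted three-dimensional grid if one is given a network of curves, of bounded cycle rank, that contains the triple lines of an optimal partition.

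## 1

Consider a connected graph $G=(V,E)$ with positive integer edge weights $w$, together with a set $V'$ of $k\ge 2$ nodes called *terminals*. A *$V'$-cut* is a set of edges whose deletion leaves the terminals in $k$ different components, and the *min $V'$-cut problem* asks for a lightest one. Equivalently, we must divide $V$ into $k$ parts, one for each terminal, so that the edges between parts have least total weight. Dahlhaus et al. [5] showed that the problem is NP-hard for $k=3$, and for planar graphs when $k$ is unrestricted, but polynomial for planar graphs when $k$ is fixed.

Building on [5], Hartvigsen [11] gave a structure theorem for the planar case. In the dual graph an optimal cut is a network of paths and cycles. Its *topology* lists the nodes at which this network branches, grouped by blocks. The theorem says that an optimal cut is obtained by joining the nodes of each group with a minimum spanning tree of shortest paths, deleting these edges from $G$, and adding a Gomory–Hu collection [10] of what remains.

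The resulting algorithm rests on two facts: an optimal cut can be recovered from its topology, and there are few topologies. The second fact comes from Euler's formula. We ask whether the first depends on planarity at all, a question that does not seem to have been considered.

Our first result is that it does not. For an arbitrary graph, the topology of a partition can be taken to record the net number of times each cycle passes from one given part to another. With this definition Hartvigsen's theorem holds in every graph, with minimum cost flow computations in place of shortest paths. Hence, given an optimal topology, a min $V'$-cut can be found in time polynomial in both $k$ and the size of the graph.

Our second result concerns the search for a topology. We let any family $F$ of cycles play the role of the faces. Suppose $F$ spans a subspace of codimension $b$ of the cycle space, and suppose that at most $j$ members of $F$ meet three or more parts of some optimal partition. Then we find a min $V'$-cut in time $f(b+j)\,n^{j+O(1)}$. Here and below $n$ is the length of the input and $f$ is a computable function, not always the same one. The genus, the number of terminals and the number of edges in the cut are all unrestricted. The algorithm always returns a $V'$-cut, but it does not check the hypothesis on $j$.

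Our third result is that $j$ cannot be removed from the exponent unless FPT = W[2], even when $k=3$ and $b=0$.

Since [11], the planar algorithm has been accelerated and extended to graphs that are close to planar. Klein and Marx [14] obtained time $2^{O(k)}n^{O(\sqrt k)}$, and Colin de Verdière [3] obtained the exponent $O(\sqrt{(g+1)(g+k)})$ for graphs of genus $g$. See [17] for terminals on few faces and [13] for few crossings or extra edges. The problem is W[1]-hard in the genus even for three terminals [8]. In general graphs it is fixed-parameter tractable in the number of edges of the cut [16].

None of these algorithms is polynomial when both the genus and the cut are large, whereas ours remains so when $b$ and $j$ are bounded. We do not improve their exponents on surfaces. However, a refinement of our second result, again for arbitrary graphs, contains the exponents of [14] and [3] for the min $V'$-cut problem on orientable surfaces, up to constant factors.

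Several of our tools are borrowed. The use of minimum weight bases over GF(2) is from [11] and, for cut collections, from Hassin [12]. Finding a least-area oriented surface with a given boundary by network flow or linear programming is due to Sullivan [20]; see also [6]. Parity signatures are used for cuts on surfaces in [2], and dynamic programming over the positions of branch points in [3, 14]. Related ideas appear in Brakke's model of soap films [1] and in recent work on maximum cuts [7].

Section 2 defines topologies and states the structure theorem, and Section 3 turns it into an algorithm. Section 4 defines junctions and states the remaining theorems. Section 5 gives the second algorithm. Section 6 proves a bound on cut collections, which is used in Section 7 to prove the first two results. Sections 8 and 9 prove the refinement and the hardness result.

## 2

We identify edge sets with vectors over GF(2). For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. These sets form the *cut space* $K$, which is the orthogonal complement of the cycle space. Two edge sets are *congruent* if their sum is in $K$. The weight of a family of edge sets is the sum of their weights. A *base* of a list $L$ of edge sets is a subfamily that is maximal subject to being linearly independent modulo $K$.

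By a *cut* we mean a bipartition $\{S,V\setminus S\}$; its edges are $\delta(S)$. An *all $V'$-pairs min cut collection* is a family of cuts that includes, for any two terminals, a lightest cut separating them. It is *minimal* if no proper subfamily has this property. We also use these terms for graphs $G\setminus A=(V,E\setminus A)$, which may be disconnected.

Arithmetic modulo 2 is not enough for our purposes. Finding a lightest set congruent to a given one is NP-hard, since for the set $E$ it is the maximum cut problem. We therefore fix an orientation of each edge and work also with *edge vectors* $z\in\mathbb Z^E$. Put
$$w(z)=\sum_e w_e|z_e|,\qquad \operatorname{odd}(z)=\{e: z_e\text{ is odd}\},$$
so that $w(\operatorname{odd}(z))\le w(z)$. For a walk $Q$, let $z(Q)$ be the sum of $z$ along $Q$, where an edge traversed backwards is counted with a minus sign.

For a function $\pi$ on $V$, let $\delta\pi$ have the value $\pi(v)-\pi(u)$ on an edge oriented from $u$ to $v$. Two edge vectors belong to the same *class* if they differ by $\delta\pi$ for some integral $\pi$. This happens exactly when they have the same sum along every closed walk. (The classes form the first cohomology group of $G$.) Each class has exactly one member that vanishes on a fixed spanning tree, and we use that member to write the class down. Vectors in the same class have congruent odd sets. A *film* of a class is a set $\operatorname{odd}(a)$, where $a$ is a minimum weight vector in the class.

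A *$V'$-partition* $P=\{V_t:t\in V'\}$ is a partition of $V$ with $t\in V_t$. The edges joining two given parts form their *interface*. Let $E(P)$ be the union of the interfaces and $w(P)$ its weight. We call $P$ *optimal* if $w(P)$ is a minimum. The min $V'$-cuts are the sets $E(P)$ with $P$ optimal.

A *decomposition* of $P$ is a list of nonzero $\{0,\pm1\}$ edge vectors, called *sheets*, whose supports partition $E(P)$ and each lie within one interface. The *standard decomposition* has one sheet for each nonempty interface, with signs pointing from one of the two parts to the other.

A *topology* is a finite set $T$ of classes. It *fits* $P$ if $P$ has a decomposition such that

(2.1) the class of every sheet is zero or belongs to $T$;

(2.2) every member of $T$ is an integer combination of the classes of the sheets.

A topology is *optimal* if it fits an optimal partition. For instance, the classes of the standard sheets fit $P$. These classes say little about where the interfaces lie. They do not change when a non-terminal with all its neighbors in $V_s\cup V_t$ is moved from $V_s$ to $V_t$.

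Our structure theorem is the following. It is proved in Section 7.

**Theorem 2.1.** *Let $G$ be any connected graph with positive edge weights, and let $T$ be a topology that fits a $V'$-partition $P$. Choose a film of each class in $T$, and let $A$ be the union of a minimum weight base of these films. Let $B$ be the set of edges in a minimal all $V'$-pairs min cut collection of $G\setminus A$. Then $A\cup B$ is a $V'$-cut of weight at most $w(P)$. In particular, if $T$ is optimal, then $A\cup B$ is a min $V'$-cut.*

**Example.** Let $G$ be a 2-connected plane graph. An edge vector is an integer flow in the dual graph, and its class is determined by the net outflows at the dual nodes. So all dual $u$–$v$ paths have the same class, and the films of this class are the shortest $u$–$v$ paths.

Let $N_1,\dots,N_p$ be the sets of branch nodes of the blocks of an optimal cut in the dual. As sheets, take the paths between branch nodes and the blocks that are cycles. Then the classes of the $u$–$v$ paths, with $u$ and $v$ in a common $N_i$, form an optimal topology. A base of its films is a spanning $T$-forest in the sense of [11]. Thus Theorem 2.1 contains Theorem 2.2 of [11].

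## 3

Films can be computed by the following well-known fact (compare [6, 20]).

**Proposition 3.1.** *Let $y$ be an edge vector, and let integer values of $\pi$ be prescribed on a nonempty node set $U$. The minimum of $w(y+\delta\pi)$ over all real extensions of $\pi$ to $V$ is attained by an integral extension, which can be found in polynomial time.*

**Proof.** Minimize $\sum_e w_e(z^+_e+z^-_e)$ subject to $z^+-z^--\delta\pi=y$ and $z^+,z^-\ge0$, with $\pi$ fixed on $U$. The constraint matrix consists of two signed identity matrices and a submatrix of the incidence matrix of a digraph, so it is totally unimodular. The right-hand side is integral. Hence an integral optimum exists and can be found in polynomial time [19]. □

Both of our main algorithms call the next subroutine.

**Algorithm.** Base and cuts

*Input:* $G$, $V'$, and a list $L$ of edge sets.

*Output:* A $V'$-cut.

*Step 1:* Scan $L$ from lightest to heaviest. Keep a set if it is independent, modulo $K$, of the sets already kept. Let $A$ be the union of the sets kept.

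*Step 2:* By the method of Gomory and Hu [10], find a minimal all $V'$-pairs min cut collection of $G\setminus A$. Let $B$ be its set of edges.

*Step 3:* Output $A\cup B$.

*End.*

The output is a $V'$-cut for every $L$. Step 1 is the matroid greedy algorithm, so it selects a minimum weight base of $L$.

**Corollary 3.2.** *Given $G$, $V'$ and an optimal topology $T$, a min $V'$-cut can be found in time polynomial in the lengths of $G$ and $T$. The polynomial does not depend on $k$.*

**Proof.** Find a film of each class by Proposition 3.1, with $U$ a single node. Run Algorithm: Base and cuts on these films, testing independence by Gaussian elimination. The output is a min $V'$-cut by Theorem 2.1. □

## 4

From now on the input includes a family $F$ of closed walks of $G$. Each closed walk gives a member of the cycle space, namely the edges that it uses an odd number of times. The *defect* $b$ of $F$ is the codimension, in the cycle space, of the span of these members. A cycle basis has defect $0$. The faces of a cellular embedding in an orientable surface of genus $g$ have defect $2g$.

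A walk $C\in F$ is a *junction* of a decomposition if $z(C)\ne0$ for some sheet $z$. A closed walk that stays within two parts crosses their interface equally often in each direction. Therefore

(4.1) every junction of the standard decomposition meets at least three parts.

**Theorem 4.1.** *Given $G$, $V'$, a family $F$ of defect $b$, and an integer $j\ge0$, one can find in time $f(b+j)\,n^{j+O(1)}$ a $V'$-cut that is no heavier than any $V'$-partition having a decomposition with at most $j$ junctions. The time bound does not depend on $k$.*

The exponent can be lowered if $k$ is also a parameter and the junctions are sparsely linked. The *junction graph* of a decomposition has the junctions as nodes. Two of them are adjacent if some sheet has a nonzero sum along both.

**Theorem 4.2.** *Suppose an optimal partition has a decomposition with at most $j$ junctions, whose junction graph has treewidth at most $\tau$, and in which $|z(C)|\le1$ for every sheet $z$ and every $C\in F$. Given $j$ and $\tau$, a min $V'$-cut can be found in time $f(b+j+k)\,n^{\tau+O(1)}$.*

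The next theorem limits what can be hoped for in general.

**Theorem 4.3.** *Given $N$ subsets of a $d$-element set and an integer $q\ge1$, one can construct, in time $2^q(qNd)^{O(1)}$, a weighted graph with three terminals and $O(2^qqNd)$ edges, and a cycle basis $F$ of triangles and quadrilaterals, such that for every optimal partition $P$:*

(4.2) *exactly $q+1$ members of $F$ meet all three parts;*

(4.3) *one can read from $P$ a choice of at most $q$ of the subsets whose union is as large as possible.*

Set Cover is W[2]-complete with parameter $q$ (see [4]). So, unless FPT = W[2], the bound in Theorem 4.1 cannot be replaced by $f(j)\,n^{O(1)}$, even for $k=3$ and $b=0$. Moreover, an exponent $o(j)$ there would give an exponent $o(q)$ for Set Cover.

We give two applications. For the first, divide a box into unit cubes, and let $G$ be the graph in which two cubes are adjacent if they share a square. The weights are arbitrary. Call an edge of a cube a *segment* if it does not lie in the boundary of the box. The four cubes around a segment form a cycle of $G$. The segment is *triple* for a partition if this cycle meets at least three parts. For a set $\Gamma$ of segments, let $\beta(\Gamma)$ be the dimension of the cycle space of the graph formed by $\Gamma$, after all its points on the boundary of the box have been identified.

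**Corollary 4.4.** *Given a three-dimensional grid $G$, terminals $V'$, and a set $\Gamma$ of segments, one can find in time $f(\beta(\Gamma))\,n^{O(1)}$ a $V'$-cut that is no heavier than any $V'$-partition whose triple segments all lie in $\Gamma$.*

**Proof.** Let $F$ consist of the cycles around the segments outside $\Gamma$. By (4.1) and Theorem 4.1 with $j=0$, it suffices to show that $F$ has defect $\beta(\Gamma)$. The defect is the dimension of $F^\perp/K$, where $F^\perp$ consists of the edge sets that meet every member of $F$ evenly.

Collapse the boundary of the box to a point. This gives a cell decomposition of the 3-sphere whose 2-cells correspond to the edges of $G$. Modulo 2, $F^\perp$ is the space of 2-chains whose boundary lies in $\Gamma$, and $K$ is the space of boundaries of 3-chains. The first and second homology groups of the 3-sphere vanish. Hence the boundary map is an isomorphism from $F^\perp/K$ onto the cycle space of $\Gamma$. □

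The length of $\Gamma$ plays no role here; a single curve has $\beta\le1$. The second application shows how the known exponents for surfaces arise.

**Corollary 4.5** (see [3, 14]). *If $G$ is cellularly embedded in an orientable surface of genus $g$, a min $V'$-cut can be found in time $f(g+k)\,n^{O(\sqrt{(g+1)(g+k)})}$.*

**Proof.** Let $F$ be the facial walks. In the dual, a min $V'$-cut is a subgraph with $k$ regions and no node of degree 1. By Euler's formula it has at most $2k+4g-4$ nodes of degree 3 or more. Split it at these nodes into paths and cycles, and direct each of them. This gives a decomposition with $|z(C)|\le1$ whose junctions are among those nodes. The junction graph is drawn on the surface, so by [9] it has treewidth $O(\sqrt{(g+1)(g+k)})$. Apply Theorem 4.2. □

## 5

Even when the junctions are known, infinitely many classes may be possible for a sheet. We get around this by guessing only parities and then finding a lightest integer vector with those parities.

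We use Lenstra's theorem on mixed integer programs [15, Section 5]. Consider a system of rational linear inequalities in which $r$ variables must be integers and any number of others are real. A solution can be found, or shown not to exist, in time $f(r)$ times a fixed polynomial in the length of the system.

**Proposition 5.1.** *Let $F$ have defect $b$. Let integers $c_C$ for $C\in F$, walks $Q_1,\dots,Q_s$, and $\sigma\in\{0,1\}^s$ be given. In time $f(b+s)\,n^{O(1)}$ one can find a minimum weight edge vector $z$ satisfying*
$$z(C)=c_C\quad(C\in F),\qquad z(Q_i)\equiv\sigma_i \pmod 2\quad(1\le i\le s),$$
*or decide that there is none.*

**Proof.** Fix a rooted spanning tree. Write $z=y+\delta\pi$, where $y$ and $\pi$ are integral, $y$ vanishes on the tree, and $\pi$ vanishes at the root. The equations $z(C)=c_C$ involve only the values of $y$ on the non-tree edges. Their matrix has nullity $b$ over GF(2), hence nullity at most $b$ over the rationals. So in polynomial time we either find that they have no integer solution, or write the integer solutions as $y=y_0+\sum x_iy_i$ with at most $b$ free integer parameters $x_i$ [19, Chapter 5].

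Let $U$ consist of the root and the ends of the walks $Q_i$. Form a mixed program whose integer variables are the $x_i$, the values of $\pi$ on $U$, and multipliers $\xi_i$ with $z(Q_i)=\sigma_i+2\xi_i$. There are at most $b+3s$ of these. The other values of $\pi$ are real, and the objective $w(z)$ is linearized as in Proposition 3.1.

The real values of $\pi$ occur in none of the required equations or congruences. So, by Proposition 3.1, they can be made integral at no cost. In particular, the optimum is an integer. It has polynomially many digits [19, Chapter 17], so Lenstra's theorem and binary search find it. □

**Algorithm.** $V'$-cut with few junctions

*Input:* $G$, $V'$, a family $F$ of defect $b$, and an integer $j$.

*Output:* A $V'$-cut.

*Step 1:* Find a set $\mathcal Q$ of $b$ cycles such that $F\cup\mathcal Q$ spans the cycle space.

*Step 2:* For each $J\subseteq F$ with $|J|\le j$, carry out Steps 2a and 2b.

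*Step 2a:* For each $\sigma\in\mathrm{GF}(2)^{J\cup\mathcal Q}$, find a minimum weight edge vector $a_\sigma$, if there is one, whose sums are zero along the members of $F\setminus J$ and have the parities $\sigma$ along the members of $J\cup\mathcal Q$.

*Step 2b:* For each subspace $\Sigma$ of $\mathrm{GF}(2)^{J\cup\mathcal Q}$, run Algorithm: Base and cuts on the list of those sets $\operatorname{odd}(a_\sigma)$, $\sigma\in\Sigma$, that exist.

*Step 3:* Output the lightest $V'$-cut found.

*End.*

**Proposition 5.2.** *This algorithm runs in time $f(b+j)\,n^{j+O(1)}$.*

**Proof.** The cycles in Step 1 can be chosen from a fundamental cycle basis by Gaussian elimination. There are at most $(|F|+1)^j$ sets $J$. The family $F\setminus J$ has defect at most $b+j$, so Proposition 5.1 solves each of the at most $2^{b+j}$ problems in Step 2a in time $f(b+j)\,n^{O(1)}$. Step 2b considers at most $2^{(b+j)^2}$ subspaces. □

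## 6

We need an upper bound on the weight of a minimal cut collection. It is close to results of Hassin [12] and to Proposition 7.4 of [11]; we include a direct proof. Call node sets $S_1,\dots,S_{k-1}$ *independent* if $S_1\cap V',\dots,S_{k-1}\cap V'$ and $V'$ are linearly independent over GF(2).

**Proposition 6.1.** *In any graph with nonnegative edge weights, let $\mathcal B$ be a minimal all $V'$-pairs min cut collection and let $S_1,\dots,S_{k-1}$ be independent. Then the weight of $\mathcal B$ is at most $\sum_i w(\delta(S_i))$.*

**Proof.** By minimality, each cut in $\mathcal B$ has a *private pair* of terminals, for which it is the only min cut in $\mathcal B$. Choose one such pair for each cut.

These pairs form a forest on $V'$. Indeed, suppose some of them form a cycle, and let $D$ be the lightest of the corresponding cuts. Since $D$ separates its own pair, it separates a second pair of the cycle. The min cut for that pair is no lighter than $D$. So $D$ is also a min cut for it, and the second pair is not private.

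Fix $\lambda\ge0$. Call two terminals equivalent if no cut of weight at most $\lambda$ separates them, and let $h$ be the number of equivalence classes. A cut in $\mathcal B$ that is heavier than $\lambda$ has its private pair inside one class. Since the pairs form a forest, there are at most $k-h$ such cuts.

If $w(\delta(S_i))\le\lambda$, then $S_i\cap V'$ is a union of classes. By independence, this holds for at most $h-1$ indices. So at least $k-h$ of the sets $\delta(S_i)$ are heavier than $\lambda$.

The weight of a family is the integral, over $\lambda\ge0$, of the number of its members heavier than $\lambda$. The result follows. □

## 7

Fix a $V'$-partition $P$ and a decomposition $z_1,\dots,z_m$, and put $Z_i=\operatorname{odd}(z_i)$. Define spaces $X\subseteq K\subseteq W$ by
$$X=\{\delta(S):S\cap V'=\emptyset\},\qquad W=K+\operatorname{span}(Z_1,\dots,Z_m).$$
Since $G$ is connected, $\delta(S)$ determines $S$ up to complementation. So the map $\delta(S)\mapsto S\cap V'$ identifies $K/X$ with $\mathrm{GF}(2)^{V'}/\{\emptyset,V'\}$. Hence

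(7.1) $K/X$ has dimension $k-1$, and $\delta(S_1),\dots,\delta(S_{k-1})$ form a basis of it exactly when $S_1,\dots,S_{k-1}$ are independent.

The sets $\delta(V_t)$ span $K/X$, and each is a sum of sets $Z_i$. Therefore

(7.2) $Z_1,\dots,Z_m$ span $W/X$.

The next proposition is the central step. It shows that a base chosen with no regard to the terminals can still be completed at no extra cost.

**Proposition 7.1.** *Let $L$ be a list of members of $W$. Suppose that each $Z_i$ either lies in $K$ or is congruent to a member of $L$ of weight at most $w(Z_i)$. Let $A$ be the union of a minimum weight base of $L$. Then there are independent sets $S_1,\dots,S_{k-1}$ with*
$$w(A)+\sum_{i=1}^{k-1}w(\delta(S_i)\setminus A)\le w(P).\tag{7.3}$$
*Consequently, $w(A\cup B)\le w(P)$ if $B$ is the set of edges in any minimal all $V'$-pairs min cut collection of $G\setminus A$.*

**Proof.** Let $A_1,\dots,A_r$ be the base. By the hypotheses, it is a basis of $W/K$. Each member of $L$ is congruent to a sum of sets $A_s$ none of which is heavier than that member, since otherwise an exchange would give a lighter base. Hence

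(7.4) each $Z_i$ is congruent to a (possibly empty) sum of sets $A_s$ with $w(A_s)\le w(Z_i)$.

Sort $A_1,\dots,A_r,Z_1,\dots,Z_m$ by weight, placing the sets $A_s$ first in case of ties. Apply the greedy algorithm to this list, now testing independence modulo $X$.

We claim that every $A_s$ is kept. Any $Z_i$ that precedes $A_s$ is strictly lighter than $A_s$. So, by (7.4), every set that precedes $A_s$ lies in the span of $K$ and the other members of the base. This span contains $X$ and does not contain $A_s$, which proves the claim.

The space $W/X$ has dimension $r+k-1$. So the greedy algorithm returns $A_1,\dots,A_r$ and $k-1$ further sets $Y_1,\dots,Y_{k-1}$. This basis has minimum weight among those in the list, and by (7.2) the sets $Z_i$ include a basis. Thus
$$\sum_s w(A_s)+\sum_i w(Y_i)\le\sum_i w(Z_i)=w(P).$$

Write each $Y_i$ as $\delta(S_i)$ plus a sum of sets $A_s$. Replacing every $Y_i$ by $\delta(S_i)$ leaves a basis of $W/X$, so the $S_i$ are independent by (7.1). Since $Y_i$ and $\delta(S_i)$ agree outside $A$, we have $\delta(S_i)\setminus A\subseteq Y_i$. This gives (7.3). The last assertion follows from Proposition 6.1, applied to $G\setminus A$. □

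**Proof of Theorem 2.1.** The set $A\cup B$ separates every two terminals. To bound its weight, take a decomposition satisfying (2.1) and (2.2), and let $L$ be the list of films. By (2.2), each film is congruent to a sum of sets $Z_i$, so it lies in $W$. If the class of $z_i$ is zero, then $Z_i\in K$. Otherwise its class is in $T$, and the film of that class is congruent to $Z_i$ and has weight at most $w(z_i)=w(Z_i)$. So Proposition 7.1 applies. □

**Proof of Theorem 4.1.** We use the algorithm of Section 5, whose running time is given by Proposition 5.2. Suppose the decomposition has at most $j$ junctions, and consider the pass in which $J$ is its set of junctions. For an edge vector $z$, let $\sigma(z)$ list the parities of its sums along $J\cup\mathcal Q$. Let $\Sigma$ be the span of $\sigma(z_1),\dots,\sigma(z_m)$.

Each $\sigma\in\Sigma$ equals $\sigma(z)$ for some sum $z$ of sheets. This $z$ has sum zero along every member of $F\setminus J$. So $a_\sigma$ exists and $w(a_\sigma)\le w(z)$. The vectors $a_\sigma$ and $z$ have the same parities along $F\cup\mathcal Q$, which spans the cycle space. Hence $\operatorname{odd}(a_\sigma)$ is congruent to $\operatorname{odd}(z)$, and in particular it lies in $W$.

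Taking $z=z_i$, we see that the list used for $\Sigma$ in Step 2b satisfies the hypotheses of Proposition 7.1. The $V'$-cut obtained from it has weight at most $w(P)$. □

The matroid description of optimal cuts in [11, Theorem 4.1] also has a counterpart in arbitrary graphs.

**Proposition 7.2.** *The union of any basis of $W/X$ is a $V'$-cut. If $P$ is optimal, then $Z_1,\dots,Z_m$ is a minimum weight basis of $W/X$.*

**Proof.** Let $t$ be a terminal. Some sum of members of the basis equals $\delta(\{t\})$ modulo $X$. This sum is a set $\delta(S)$ with $S\cap V'=\{t\}$, and it lies in the union. This proves the first assertion.

If $P$ is optimal, every basis therefore has weight at least $w(P)$. The sets $Z_i$ have positive weights adding up to $w(P)$, and they include a basis. That basis must consist of all of them. □

**Observation 7.3.** The sets $A$ examined in Section 5 do not depend on $V'$. This yields the same result for the *$k$-split problem*, in which the deleted edges need only leave at least $k$ components. In Step 2 of Algorithm: Base and cuts, take the $k-1$ lightest cuts of a Gomory–Hu tree of $G\setminus A$ on all of $V$, as in [18].

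For each $\lambda$, this tree has $h-1$ cuts of weight at most $\lambda$, where $h$ now counts the equivalence classes of Section 6 on $V$. At most $h-1$ independent sets have cuts that light. So the chosen cuts weigh no more than the sum in (7.3), for any choice of one terminal from each part. The output is therefore no heavier than any partition into $k$ nonempty parts that has a decomposition with at most $j$ junctions.

## 8

In this section we prove Theorem 4.2. We guess how the sheets fit together and then search for the best positions of the junctions.

Choose $\mathcal Q$ as in Section 5, and choose $k-1$ paths joining one terminal to the others. In this section the *signature* of an edge vector lists the parities of its sums along these $b+k-1$ cycles and paths. It depends only on the odd set of the vector, so edge sets have signatures too. We have

(8.1) an edge set with signature zero that is met an even number of times by every member of $F$ belongs to $X$.

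Indeed, such a set is orthogonal to the cycle space, so it is some $\delta(S)$. The paths then show that $S$ contains all of the terminals or none.

**Proof of Theorem 4.2.** A *pattern* consists of a $\{0,\pm1\}$ matrix $M$, with at most $b+j+k-1$ rows and at most $j$ columns, and a signature $\sigma_i$ for each row $i$. Call two columns adjacent if some row is nonzero in both. The pattern is *admissible* if this graph on the columns has treewidth at most $\tau$ and

(8.2) for each terminal $t$ there is a set $I_t$ of rows whose sum is zero modulo 2 and whose signatures add up to the signature of $\delta(\{t\})$.

We can list all admissible patterns, with their tree decompositions, in time $f(b+j+k)$.

A *placement* is a map $\varphi$ from the columns to $F$, not necessarily one-to-one. Let $c_i(\varphi)$ be the least weight of an edge vector $a_i$ with signature $\sigma_i$ such that
$$a_i(C)=\sum_{x:\ \varphi(x)=C}M_{ix}\qquad\text{for all }C\in F.$$
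If there is no such vector, put $c_i(\varphi)=\infty$.

Suppose the pattern is admissible and all the $a_i$ exist. By (8.1) and (8.2), the sum of the sets $\operatorname{odd}(a_i)$, $i\in I_t$, equals $\delta(\{t\})$ modulo $X$. So it separates $t$ from the other terminals. Hence the union of all the sets $\operatorname{odd}(a_i)$ is a $V'$-cut, of weight at most $\sum_i c_i(\varphi)$.

Conversely, consider the decomposition $z_1,\dots,z_m$ in the theorem, and let $J$ be its set of junctions. Every member of $W$ is met evenly by the members of $F\setminus J$, so it is determined modulo $K$ by its parities along $J\cup\mathcal Q$. Proposition 7.2 now gives
$$m=\dim W/X\le b+j+k-1.$$
The matrix $(z_i(C))$, with columns indexed by $J$, and the signatures of the sheets thus form a pattern. It is admissible: take $I_t$ to be the sheets that make up $\delta(V_t)$. For the placement that sends each junction to itself, $\sum_i c_i(\varphi)\le w(P)$.

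It therefore suffices to minimize $\sum_i c_i(\varphi)$ for each admissible pattern. The function $c_i$ depends only on the images of the columns in which row $i$ is nonzero. These columns form a clique, so they lie in one bag of the tree decomposition. We tabulate $c_i$ by at most $(|F|+1)^{\tau+1}$ applications of Proposition 5.1. The usual dynamic program over the tree decomposition, with one table entry for each placement of a bag, then finds the minimum within the stated time. □

## 9

It remains to prove Theorem 4.3. We construct a subgraph that must select exactly one of $N$ items, and that does so by moving a single junction.

**Proof of Theorem 4.3.** Let the given subsets be $R_1,\dots,R_N$. An *item* is a pair $(i,x)$ with $1\le i\le q$ and $1\le x\le N$. For each element $e$ of the ground set and each nonempty $I\subseteq\{1,\dots,q\}$, put
$$Y(e,I)=\{(i,x): i\in I,\ e\notin R_x\}\cup\{(i,x): i\notin I,\ e\in R_x\}.$$
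Let $\mathcal Y$ be this list of $d(2^q-1)$ sets. A selection $(1,y_1),\dots,(q,y_q)$ misses $Y(e,I)$ exactly when $I=\{i:e\in R_{y_i}\}$. Hence

(9.1) the number of members of $\mathcal Y$ missed by a selection is $|R_{y_1}\cup\dots\cup R_{y_q}|$.

*The graph.* The terminals $t_1,t_2,t_3$ form a triangle with unit weights. We say that a node has *label* $\ell$ if it lies in the part of $t_\ell$. Each non-terminal has two *permitted* labels, and a $0$–$1$ variable records which of them it takes. For each $i$ we take a separate copy of the nodes in the first three rows below, and we suppress the index $i$.

| Node | Permitted labels | Variable |
|---|---|---|
| $u_x$, $0\le x\le N$ | 1, 3 | $\alpha_x=1$ for label 1 |
| $v_x$, $0\le x\le N$ | 2, 3 | $\beta_x=1$ for label 2 |
| $s_x$, $1\le x\le N$ | 1, 2 | $\gamma_x=1$ for label 1 |
| $h_Y$, $Y\in\mathcal Y$ | 1, 2 | $\eta_Y=1$ for label 1 |

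Let $\mu=2|\mathcal Y|+1$. The edges between non-terminals are as follows. For permitted labels, the last column is 1 if the edge is cut and 0 otherwise.

| Edge | Weight | Cut indicator |
|---|---|---|
| $u_{x-1}u_x$ | $\mu$ | $\alpha_{x-1}+\alpha_x-2\alpha_{x-1}\alpha_x$ |
| $u_xv_x$ | $6\mu$ | $\alpha_x+\beta_x-\alpha_x\beta_x$ |
| $s_xu_x$ | $2\mu$ | $1-\gamma_x\alpha_x$ |
| $s_xv_{x-1}$ | $2\mu$ | $1-\beta_{x-1}+\gamma_x\beta_{x-1}$ |
| $s_xh_Y$, for $(i,x)\in Y$ | $1$ | $\gamma_x+\eta_Y-2\gamma_x\eta_Y$ |

Define, for copy $i$,
$$\Phi_i=\alpha_0+(1-\alpha_N)+\sum_{x=1}^N\Big[(\gamma_x-\alpha_x+\alpha_{x-1})^2+2\gamma_x(\beta_{x-1}-\alpha_{x-1})\Big]+3\sum_{x=0}^N(\alpha_x-\beta_x)^2,$$
and put
$$\Psi=\sum_{Y\in\mathcal Y}\Big[\eta_Y+(1-\eta_Y)\sum_{(i,x)\in Y}\gamma_{i,x}\Big].$$
Expand these expressions, replacing the square of each variable by the variable. The weight of the cut edges between non-terminals then has the same quadratic terms as $\mu\sum_i\Phi_i+2\Psi$.

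Now join each non-terminal to its two permitted terminals. Choose the difference of the two weights so that the linear terms also agree. Make both weights larger than the total weight of the other edges at the node. An optimal partition then uses only permitted labels, since moving an offending node to a permitted label would lower the weight. For permitted labels,
$$w(P)=\text{constant}+\mu\sum_i\Phi_i+2\Psi.$$

*The optimal partitions.* Since $2\gamma_x(\beta_{x-1}-\alpha_{x-1})\ge-2(\alpha_{x-1}-\beta_{x-1})^2$, we have
$$\Phi_i\ge\alpha_0+(1-\alpha_N)+\sum_x(\gamma_x-\alpha_x+\alpha_{x-1})^2+\sum_x(\alpha_x-\beta_x)^2.$$
So $\Phi_i$ is a nonnegative integer. It vanishes exactly when, for some $y=y_i\in\{1,\dots,N\}$,

(9.2) $\alpha_x=\beta_x=0$ for $x<y$, $\alpha_x=\beta_x=1$ for $x\ge y$, and $\gamma_x=1$ precisely for $x=y$.

For fixed $\gamma$, the minimum of $\Psi$ is the number of members of $\mathcal Y$ that contain an item with $\gamma=1$. This lies between $0$ and $|\mathcal Y|$. By the choice of $\mu$, an optimal partition therefore satisfies (9.2) in every copy, and its selection meets as few members of $\mathcal Y$ as possible. With (9.1), this proves (4.3).

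*The cycle basis.* Let $F$ consist of the following cycles:

(a) the triangle $t_1t_2t_3$;

(b) the triangle formed by each non-terminal and its two permitted terminals;

(c) the triangle formed by $t_1$ and each edge $u_{x-1}u_x$ or $s_xh_Y$;

(d) in each copy, the triangle $u_0v_0t_3$;

(e) in each copy, for $x=1,\dots,N$ in turn, the three cycles in the table below.

| Cycle | Labels if $x<y$ | Labels if $x=y$ | Labels if $x>y$ |
|---|---|---|---|
| $s_x\,v_{x-1}\,t_2$ | 2, 3, 2 | 1, 3, 2 | 2, 2, 2 |
| $u_{x-1}\,u_x\,s_x\,v_{x-1}$ | 3, 3, 2, 3 | 3, 1, 1, 3 | 1, 1, 2, 2 |
| $t_2\,s_x\,u_x\,v_x$ | 2, 2, 3, 3 | 2, 1, 1, 2 | 2, 2, 1, 2 |

Start from the spanning tree consisting of $t_1t_2$, $t_1t_3$ and one terminal edge at each non-terminal. Taken in the order listed, each cycle brings in exactly one new edge. For the three cycles in the table, these edges are $s_xv_{x-1}$, $s_xu_x$ and $u_xv_x$. At the end every edge has appeared. Hence $F$ is a cycle basis.

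Finally, consider an optimal partition. The cycles in (b), (c) and (d) carry at most two labels. The labels of the cycles in (e) follow from (9.2) and are shown in the table: exactly one cycle in each copy carries all three. Together with (a), this gives $q+1$ such cycles, which proves (4.2). □
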